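# Fair Coflow Scheduling: A Counterexample to the CoFair Bound and a Short Proof of a Corrected One

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoFair orders a batch of coflows, all released at time zero, so as to keep the weighted coflow completion time (CCT) small under a slowdown target $E$. Its main guarantee, stated by De Pellegrini et al. (arXiv:2208.06513, Thm. 8), is a factor 4 with respect to the best schedule meeting that target.

This paper shows that the guarantee is false as stated. The ratio is unbounded even with unit weights and plain slowdown. For generalized slowdown, no polynomial-time algorithm returning a primal-feasible order has a constant ratio unless P = NP. A corrected bound for the unchanged algorithm is then proved in a few lines, without linear programming. Against a feasible target $E$, the factor 4 holds with one extra additive term, which can be computed during the run. Against a feasible target $E/2$, it holds without that term. Both the coefficient of the extra term and the fraction $1/2$ are best possible for CoFair.

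## I. Introduction

A coflow [2] is a set of data transfers that is complete only when its last transfer ends. Coflows model the communication stages of distributed computations, and the usual objective is the weighted sum of their completion times. For a batch released at time zero, a suitable priority order followed by greedy rate allocation is within a factor 4 of optimal [5], [6].

*Slowdown constraints.* A schedule that is good on average may delay an individual coflow severely. De Pellegrini, Gupta, El Azouzi, Gueye, Richier and Leguay [1] therefore bound the slowdown of each coflow by a parameter $E$, which amounts to giving coflow $j$ a deadline $D_j$. Their algorithm CoFair takes weights $w_j$ and optional multipliers $\alpha_j\ge0$. It returns a *primal-feasible* order, i.e., one that respects the deadlines when each port is considered separately. Their Thm. 8 asserts that the resulting completion times satisfy

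$$\sum_j w_j\widehat C_j\le 4\,\mathrm{OPT}(E)+4\sum_j\alpha_jD_j, \tag{1}$$

where $\mathrm{OPT}(E)$ is the least cost of a schedule meeting all deadlines. It concludes that CoFair is a 4-approximation whenever $\alpha=0$ and its schedule meets the deadlines.

*Main contributions.* That theorem cannot be proved at full strength, because both (1) and this conclusion are false. This paper disproves them and gives a short proof of a corrected statement. All results assume zero release times.

- With $\alpha=0$, CoFair can meet every deadline and still have an unbounded ratio. For generalized slowdown, no other polynomial-time choice of a primal-feasible order has a constant ratio unless P = NP (Thm. 1).
- If the target $E$ is feasible, (1) holds after adding $2\sum_j\beta_jD_j$ to its right-hand side. Here $\beta_j$ is the total of the weight updates that CoFair skips for coflow $j$. If $E/2$ is feasible, (1) holds with $\mathrm{OPT}(E/2)$ in place of $\mathrm{OPT}(E)$ and nothing added. Both facts follow from one inequality (Thm. 2).
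- With $\alpha=0$ and $0<\delta\le1/2$, the worst-case ratio of CoFair against a feasible target $(1-\delta)E$ is exactly $2/(\sqrt{2\delta}-\delta)$. This exceeds 4 unless $\delta=1/2$ (Thm. 3).

Sec. II reviews earlier work, and Sec. III gives the model and a three-coflow counterexample. Sec. IV states the negative results, and Sec. V proves the corrected guarantees. The longer constructions are in the Appendix.

## II. Related works

Fairness for coflows has been approached through rate guarantees [14], comparison with a fair reference schedule [15], and slowdown constraints [1]. All references to [1] concern the arXiv text of August 2022. The journal version has not been examined.

CoFair descends from the primal-dual algorithm of Mastrolilli et al. [3] for concurrent open shop. Without deadlines, the factor 4 for coflows was obtained by primal-dual methods in [4], [6] and by LP ordering in [5]. In the unit-transfer model without deadlines, it has since been lowered to $140/41$ [7] and to $58/21$ [8].

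The ingredients of the short proof are known. The splitting of weights comes from [3], and is read here in the local-ratio manner [9]. The two-port bound on greedy allocation appears in [5], [6]. The lower bound at one port is a weak form of the parallel inequalities [10]. What is added is the treatment of coflows whose deadlines forbid the last position. The proof needs no primal or dual program, no Gaussian elimination and no external lemma.

For a different algorithm, a guarantee like Cor. 1(ii) can be derived by adding deadlines to the LP of Shafiee and Ghaderi, since [5, Lemma 2] bounds each prefix load by twice an LP completion time. Here it is obtained for CoFair itself.

Filling positions backwards under deadlines goes back to Smith [11]. Posner [12] gives parameter-dependent worst-case bounds for a greedy heuristic for the weighted single-machine problem. The first example below adapts the familiar failure of the ratio rule for covering knapsack. The hardness proof uses the standard embedding of concurrent open shop into coflow scheduling (see [5]).

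## III. Motivations

### A. System model

A switch has ingress and egress ports, each with a fixed capacity. A batch of $N$ nonempty coflows is released at time zero. Each flow uses one ingress and one egress port, and a schedule assigns rates to flows within the capacities.

Let $p_{\ell j}$ be the volume of coflow $j$ on port $\ell$ divided by the capacity of $\ell$. The *load* of a set $A$ of coflows on $\ell$ is $\sum_{j\in A}p_{\ell j}$. Given a target $E$ and factors $\phi_j>0$, set

$$C_j^0=\max_\ell p_{\ell j},\qquad D_j=E\,C_j^0/\phi_j .$$

*Plain* slowdown means $\phi_j=1$. *Generalized* slowdown allows any $\phi_j$, and hence any deadlines.

Problem $\mathrm{PS}(E)$ is to minimize the cost $\sum_jw_jC_j$, where $w_j\ge0$, over schedules whose completion times satisfy $C_j\le D_j$. Its value is $\mathrm{OPT}(E)$.

Time is continuous here, so the upper bounds also hold against the slotted optimum of [1]. The example below and Thm. 1 use integer volumes and unit capacities, and are valid in both models.

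For an order $\sigma$, with $\sigma(1)$ of highest priority, write

$$A_k=\{\sigma(1),\dots,\sigma(k)\},\qquad T_k=\max_\ell\sum_{j\in A_k}p_{\ell j}.$$

**Definition 1.** The order $\sigma$ is *primal-feasible* if $T_k\le D_{\sigma(k)}$ for all $k$. A *$\sigma$-order schedule* is one in which, as long as a flow of $\sigma(k)$ is unfinished, at least one of its two ports works at full capacity on coflows of $A_k$.

The second condition expresses work conservation with preemptive priorities. It is met by the *greedy* schedule, which scans unfinished flows in priority order and gives each the largest rate still available on its two ports.

Call a *lane* a pair of unit-capacity ingress and egress ports that exchange traffic only with each other. Greedy serves a lane in priority order without idling. Thus, if all flows run on lanes, the greedy schedule of a primal-feasible order meets every deadline.

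### B. A counterexample

CoFair fills positions from last to first (Alg. 1 below). With $\alpha=0$, its first step looks at a most loaded port. Among the coflows whose deadlines allow them to finish last there, it selects one with the least ratio of weight to volume.

*Example.* Three coflows share one lane.

| Coflow | Volume | Weight | Deadline |
|---|---|---|---|
| 1 | 16 | 16 | 257 |
| 2 | 240 | 1 | 256 |
| 3 | 1 | 2 | 257 |

The load is 257, so coflow 2 cannot be last. Coflows 1 and 3 have ratios 1 and 2, so CoFair puts coflow 1 last. Its schedule meets all deadlines and costs more than $16\cdot257=4112$.

The order $(1,2,3)$ also meets all deadlines, and it costs $256+256+514=1026$. Since $4\cdot1026=4104$, both (1) and the claimed 4-approximation fail.

The faulty step in the Appendix of [1] is the one following the inequality marked (ii). It bounds the squared load of all unscheduled coflows by

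$$2f(F_k)=\Big(\sum_{j\in F_k}p_j\Big)^2+\sum_{j\in F_k}p_j^2,$$

where $p_j$ is the volume on the selected port. But $F_k$ contains only the coflows allowed to be last. In the example, this would require $257^2\le17^2+16^2+1$.

## IV. Scheduling under slowdown constraints

The failure persists for the average CCT under plain slowdown. For generalized slowdown, it is not specific to CoFair.

**Theorem 1.**

(i) For every integer $E\ge3$, there is an instance with unit weights and plain slowdown whose minimum feasible target is $E$, with the following property. The greedy schedule of CoFair, run with target $E$ and $\alpha=0$, meets all deadlines and costs more than $\frac E4\,\mathrm{OPT}(E)$.

(ii) Let $r\ge1$ be constant. Unless P = NP, no polynomial-time algorithm returns, for every feasible instance with unit weights and generalized slowdown, a primal-feasible order whose greedy schedule costs at most $r\,\mathrm{OPT}(E)$.

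The proof is in the Appendix. In view of (ii), the next section keeps the algorithm and corrects the bound.

## V. Algorithmic solution

Alg. 1 restates CoFair [1, Alg. 2] with the most-loaded-port rule, for which (1) is claimed. Coflows absent from the selected port are left out of $F_k$, since they are neither selected nor updated. The counters $\beta_j$ are added for the analysis and do not affect the order.

**Algorithm 1: CoFair.** Start with $u_j=w_j+\alpha_j$ and $\beta_j=0$ for all $j$, and let $A_N$ be the whole batch. For $k=N,\dots,1$:

1. Choose a port $\mu_k$ on which $A_k$ has maximum load $T_k$.
2. Let $F_k=\{j\in A_k: p_{\mu_kj}>0,\ D_j\ge T_k\}$. If $F_k$ is empty, stop and report infeasibility.
3. Let $\sigma(k)$ minimize $u_j/p_{\mu_kj}$ over $F_k$, and let $\theta_k$ be the minimum.
4. For $j\in F_k$, subtract $\theta_kp_{\mu_kj}$ from the residual weight $u_j$.
5. For $j\in A_k\setminus F_k$, add $\theta_kp_{\mu_kj}$ to $\beta_j$.
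6. Set $A_{k-1}=A_k\setminus\{\sigma(k)\}$.

### A. Correctness

**Lemma 1.** CoFair returns a primal-feasible order whenever one exists. One exists if $\mathrm{PS}(E)$ is feasible.

*Proof.* Let $\pi$ be primal-feasible. Among the coflows of $A_k$ that use $\mu_k$, let $j$ be the last in $\pi$. The prefix of $\pi$ ending at $j$ has load at least $T_k$ on $\mu_k$, so $D_j\ge T_k$ and $F_k\neq\emptyset$. The output is primal-feasible because $\sigma(k)\in F_k$.

For the second statement, sort the coflows by their completion times in a feasible schedule. Each prefix is fully transmitted by the deadline of its last member, so this order is primal-feasible. ∎

Step 3 keeps every $u_j$ nonnegative, so $\theta_k\ge0$. Moreover, $u_j=0$ when $j$ is removed. Hence

$$w_j+\alpha_j=\sum_{k:\,j\in F_k}\theta_kp_{\mu_kj},\qquad \beta_j=\sum_{k:\,j\in A_k\setminus F_k}\theta_kp_{\mu_kj}. \tag{2}$$

### B. Approximation factor

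From now on, $\sigma$ is the output of CoFair for the target $E$, and $\widehat C_j$ are the completion times of any $\sigma$-order schedule.

**Theorem 2.** Suppose that a primal-feasible order exists. Then $\widehat C_j\le2D_j$ for all $j$. Moreover, for every schedule, with completion times $C_j^*$,

$$\sum_j(w_j+\alpha_j)\widehat C_j\le4\sum_j(w_j+\alpha_j)C_j^*+\sum_j\beta_j\,(4C_j^*-2D_j). \tag{3}$$

*Proof.* Fix $k$ and write $p_j=p_{\mu_kj}$, so that $\sum_{j\in A_k}p_j=T_k$.

While a flow of a coflow in $A_k$ is unfinished, one of its two ports works at full capacity on $A_k$. Each port can do so for a total time of at most $T_k$. Thus

$$\widehat C_j\le2T_k\qquad(j\in A_k). \tag{4}$$

In particular, $\widehat C_{\sigma(k)}\le2D_{\sigma(k)}$.

List $A_k$ in an order $\preceq$ of nondecreasing $C_j^*$. The capacity of $\mu_k$ forces $C_j^*\ge\sum_{i\preceq j}p_i$. Hence $\sum_{j\in A_k}p_jC_j^*\ge\sum_{i\preceq j}p_ip_j\ge T_k^2/2$, that is,

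$$\sum_{j\in A_k}p_j\,(4C_j^*-2T_k)\ge0 .$$

For $j\in F_k$, replace $2T_k$ by $\widehat C_j$, using (4). Every other $j\in A_k$ has $p_j=0$ or $D_j<T_k$, so there replace $2T_k$ by $2D_j$. No term decreases, and therefore

$$\sum_{j\in F_k}p_j\,(4C_j^*-\widehat C_j)+\sum_{j\in A_k\setminus F_k}p_j\,(4C_j^*-2D_j)\ge0 .$$

Multiply by $\theta_k$, sum over $k$, and apply (2). ∎

**Corollary 1.**

(i) If $\mathrm{PS}(E)$ is feasible, then
$$\sum_jw_j\widehat C_j\le4\,\mathrm{OPT}(E)+4\sum_j\alpha_jD_j+2\sum_j\beta_jD_j .$$

(ii) If $\mathrm{PS}(E/2)$ is feasible, then
$$\sum_jw_j\widehat C_j\le4\,\mathrm{OPT}(E/2)+2\sum_j\alpha_jD_j .$$

*Proof.* In both cases Lemma 1 applies. Use (3) with an optimal schedule, for which $C_j^*\le D_j$ in (i) and $C_j^*\le D_j/2$ in (ii). ∎

Part (i) proves the original bound (1) for every run with $\beta=0$. This includes the case in which all deadlines are at least $T_N$. There, (3) with $\alpha=0$ is the classical 4-approximation without deadlines.

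Part (ii) gives a recipe for any feasible target $E_0$: run CoFair with target $2E_0$ and $\alpha=0$. The order is primal-feasible for $2E_0$, the schedule meets the target $4E_0$, and the cost is at most $4\,\mathrm{OPT}(E_0)$.

### C. Sharpness

Neither correction can be made smaller. The next result is not needed for Thm. 2 or Cor. 1.

**Theorem 3.** Let $\alpha=0$, let $0<\delta\le1/2$, and put $\gamma=\sqrt{2\delta}-\delta$.

(i) If $\mathrm{PS}((1-\delta)E)$ is feasible, then
$$\sum_jw_j\widehat C_j\le\frac2\gamma\,\mathrm{OPT}((1-\delta)E).$$

(ii) For arbitrary weights and generalized slowdown, neither the factor $2/\gamma$ nor the coefficient 2 of $\sum_j\beta_jD_j$ in Cor. 1(i) can be lowered. This holds even among runs whose greedy schedule meets all deadlines.

The proof is in the Appendix. Since $\gamma=\frac12-\frac12(1-\sqrt{2\delta})^2$, the factor $2/\gamma$ exceeds 4 for every $\delta<1/2$.

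## VI. Conclusions and discussion

CoFair finds a primal-feasible order whenever one exists, but it has no constant approximation ratio against the optimum with the same slowdown target. The loss comes from coflows that load the bottleneck while their deadlines exclude them from selection. Inequality (3) accounts for them explicitly. Their contribution is nonpositive when the reference schedule finishes them within half their deadlines.

These are worst-case statements, and they do not contradict the experiments in [1]. On a given feasible batch, the counters $\beta_j$ certify how far the cost can exceed (1). Nonzero release times are not treated here, and the hardness result is proved only for generalized slowdown.

## Appendix

### Proof of Thm. 1

**(i)** Let $n=E^2$, and use lanes $0,1,\dots,n+1$. All weights are 1, and the deadlines are $D_j=EC_j^0$.

| Coflows | Volumes of each | Deadline |
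|---|---|---|
| $a_i$, for $1\le i\le n$ | $2n$ on lane $i$ | $2nE$ |
| $E-2$ wide coflows | $n$ on each of lanes $1,\dots,n$ | $nE$ |
| $z$ | 1 on each of lanes $1,\dots,n$, and $2n$ on lane 0 | $2nE$ |
| $E$ small coflows | 1 on lane $n+1$ | $E$ |

Each of lanes $1,\dots,n$ has load $nE+1$. On lane $i$, serve $a_i$, then the wide coflows, then $z$. Serve lanes $0$ and $n+1$ without idling. All deadlines are met, and

$$\mathrm{OPT}(E)\le2n^2+(E-2)nE+(nE+1)+E^2\le3n^2+n\le4n^2 .$$

No smaller target is feasible, because some small coflow finishes at time $E$ or later.

We claim that CoFair removes the $a_i$ in its first $n$ steps. Suppose that $t<n$ of them have been removed, each with $\theta=1/(2n)$, and nothing else. A most loaded port then belongs to a lane $i$ whose coflow $a_i$ remains.

Its load $nE+1$ excludes the wide coflows, so the candidates are $a_i$ and $z$. The ratio of $a_i$ is $1/(2n)$, while that of $z$ is $1-t/(2n)>1/2$. Hence $a_i$ is removed with $\theta=1/(2n)$, which proves the claim.

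Every $a_i$ is thus last on its lane, and the cost is at least $n(nE+1)>\frac E4\,\mathrm{OPT}(E)$. The output is primal-feasible and all flows run on lanes, so every deadline is met.

**(ii)** We use the fact that Set Cover is NP-hard to approximate within any constant factor [13]. Take an instance with $n$ nonempty sets, in which element $e$ lies in $d_e\ge1$ sets. Let $\tau$ be the minimum size of a cover, and put $L=n^2$. Create one lane per element and the following coflows, all of weight 1.

- For each set, a coflow with volume 1 on the lane of each of its elements, and deadline $L+1$.
- One *blocker*, with volume $L+1-d_e$ on each lane $e$, and deadline $L$.

Every lane has load $L+1$. Serve first the sets outside a minimum cover, then the blocker, then the sets of the cover. The first group finishes by time $n$. The blocker finishes by time $L$, since at least one set follows it on every lane. So the instance is feasible, and

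$$\mathrm{OPT}(E)\le n^2+L+\tau(L+1)\le3\tau(L+1).$$

Conversely, consider the greedy schedule of any primal-feasible order. The last coflow on each lane finishes at time $L+1$, so it is not the blocker. The sets finishing at time $L+1$ therefore form a cover. If the cost is at most $r\,\mathrm{OPT}(E)$, this cover has at most $3r\tau$ sets. This would be a constant-factor approximation of Set Cover. ∎

### Proof of Thm. 3

**(i)** Let $C^*$ be optimal for $\mathrm{PS}((1-\delta)E)$. Fix $k$ and write

$$T=T_k,\qquad p_j=p_{\mu_kj},\qquad P=\sum_{j\in F_k}p_j,\qquad R(t)=\sum_{j\in F_k:\ C_j^*>t}p_j .$$

The capacity of $\mu_k$ gives $R(t)\ge P-t$ for all $t\ge0$. Every $j\in A_k\setminus F_k$ with $p_j>0$ satisfies $C_j^*\le(1-\delta)D_j<(1-\delta)T$. Hence $R(t)\ge T-t$ for $t\ge(1-\delta)T$. As $R$ is nonincreasing, also $R(t)\ge\delta T$ for $t\le(1-\delta)T$.

Since $(\gamma+\delta)^2=2\delta\le1$, we have $0<\gamma\le1-\delta$, and

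$$\begin{aligned}
\sum_{j\in F_k}p_jC_j^*&=\int_0^\infty R(t)\,dt\\
&\ge\int_0^{\gamma T}(P-t)\,dt+\int_{\gamma T}^{(1-\delta)T}\delta T\,dt+\int_{(1-\delta)T}^T(T-t)\,dt\\
&=\gamma TP+\Big(\delta-\frac{(\gamma+\delta)^2}2\Big)T^2=\gamma TP .
\end{aligned}$$

By (4), $\sum_{j\in F_k}p_j\widehat C_j\le2TP\le\frac2\gamma\sum_{j\in F_k}p_jC_j^*$. Multiply by $\theta_k$, sum over $k$, and apply (2).

**(ii)** Fix $x,y>0$ with $x+y<1$, and a number $D\in[1-y,1)$. Let $n\ge3$ and $s=1-1/n$. Use one lane, further ingress ports $c_0,\dots,c_n$, and further egress ports $b,d_0,\dots,d_n$. All capacities are 1.

| Coflows | Flows of each | Weight | Deadline |
|---|---|---|---|
| $n$ early | $x/n$ on the lane, and $n^{-3}$ from $c_0$ to $b$ | $x/n$ | 6 |
| $n$ late | $y/n$ on the lane, and $n^{-3}$ from $c_0$ to $b$ | $y/n$ | 6 |
| $B$ | $1-x-y$ on the lane | $1/n$ | $D$ |
| $G$ | $s^2$ from $c_i$ to $d_i$, for $0\le i\le n$ | $1/n$ | 6 |
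| $H$ | $s/n$ from $c_i$ to $b$, for $1\le i\le n$ | $n^{-3}$ | 6 |

Call the early and late coflows the *main* coflows.

*A reference schedule.* On the lane, serve the early coflows, then $B$, then the late coflows. On the other ports, serve the flows from $c_0$ to $b$, then $G$, then $H$. Coflow $B$ finishes at time $1-y$, and all others finish by time 3. As $n\to\infty$, the cost tends to

$$Q(x,y)=\frac{x^2}2+y-\frac{y^2}2 .$$

*The order of CoFair.* Initially the lane has load 1, and every other port has load at most $s+2/n^2<1$. Coflow $B$ is excluded, and every main coflow has ratio 1. The first step thus removes a main coflow, sets the residual weights of all main coflows to zero, and sets $\beta_B=1-x-y$.

While a main coflow remains, $b$ is more loaded than every $c_i$ and $d_i$. The selected port is therefore $b$ or a port of the lane. All remaining main coflows are candidates there with ratio zero, whereas $B$, $G$ and $H$ have positive residual weights. So the main coflows take the last $2n$ positions, and these further steps have $\theta=0$.

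After that, as long as both $G$ and $H$ remain, there are three cases.

- A port of the lane is selected. Then $B$ is a candidate, since $1-x-y\le D$, and it is removed.
- Port $b$ is selected. Only $H$ uses it, so $H$ is removed.
- A port $c_i$ with $i\ge1$ is selected. The ratio $1/(n^2s)$ of $H$ is below the ratio $1/(ns^2)$ of $G$, so $H$ is removed.

Thus $G$ has priority over $H$. No counter $\beta_j$ changes after the first step.

*Its greedy schedule.* Coflow $G$ occupies $c_0,\dots,c_n$ until time $s^2$. Then $H$ occupies $b$ until time $s^2+s$. Every main coflow finishes later than this, so the cost is at least $(x+y)(s^2+s)$, which tends to $2(x+y)$. All deadlines are met: $B$ is first on the lane, and every coflow finishes by time 2, by (4).

*The factor $2/\gamma$.* Take $y>\delta$ and $D=(1-y)/(1-\delta)$. The reference schedule is feasible for $\mathrm{PS}((1-\delta)E)$, so any valid factor is at least $2(x+y)/Q(x,y)$. Set $x=\gamma-2\varepsilon$ and $y=\delta+\varepsilon$, and let $\varepsilon\downarrow0$. The identity $\delta=(\gamma+\delta)^2/2$ gives $Q(\gamma,\delta)=\gamma(\gamma+\delta)$, so this lower bound tends to $2/\gamma$.

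*The coefficient 2.* Take $D=1-y$, so that the reference schedule is feasible for $\mathrm{PS}(E)$. If Cor. 1(i) holds with a coefficient $\kappa\ge0$ in place of 2, then

$$2(x+y)\le4Q(x,y)+\kappa\,(1-x-y).$$

Letting $y\downarrow0$ gives $2x(1-x)\le\kappa(1-x)$, that is, $\kappa\ge2x$. Letting $x\uparrow1$ gives $\kappa\ge2$. ∎
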